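# Prediction with a Truncated Equivalent Input: Input Reversals Replace Model Order for Diffusive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vincent and Wakin bound the prediction error of an impulse response/equilibrium model (IREM) by a multiple of its misfit on a past window, provided that an equivalent input of length $r$ reproduces the state. This paper examines how far the bound extends when $r$ is below the system order $n$. We assume one input, one measured output, and an unrecorded input with at most $d$ sign changes, where $r+d+1\le n$. In the linear case we give lower bounds on the window and gain of every predictor. For relaxation systems, the shortest window is exactly $r+d+1$. For diffusive systems, which include RC ladders driven and measured at one end, the best gain is given by the original formula with the $d+1$ slowest modes appended as columns. For a diffusive IREM with a scalar equilibrium state, we find the exact limit on the sector width of the nonlinearity. Examples show that allowing negative poles, negative residues, or a second port rules out any window independent of the order.

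## I. Introduction

A predictive controller needs to know when a model that fits recent measurements can be trusted in the future. Vincent and Wakin [1] study this question for the IREM structure. With a scalar input and a scalar equilibrium state, the structure is

$$
y_k=\sum_{j\le k}g_{k-j}u_j+\phi(x_k),\qquad x_k=x_{k-1}+\Gamma u_k,\tag{1}
$$

where $\Gamma>0$ and $y_k\in\mathbb R^q$. They replace the input that precedes a window of $p$ measurements by an equivalent input of length $r$. They then bound the future error by a gain times the error on the window.

The model is attractive for batteries because $g_k$ comes directly from a simulation. Diffusion makes the order $n$ very large, and [1] suggests taking $r<n$ as a form of model reduction. However, the bounds in [1] assume that the true trajectory has an equivalent input of length $r$, which generally fails when $r<n$. A third-order example in Section III shows that the gain formula can then be too small, and that there may be no finite gain at all.

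The aim here is to find what can be guaranteed after truncation. The relevant quantity is the number $d$ of times that the unrecorded input has changed sign. A cell that has only been charged since it was at rest has $d=0$, whatever the duration and shape of the current. Put $M=r+d+1$, suppose $M\le n$, and let one output be measured. The results are as follows.

- For a linear system, no predictor has a finite gain over a long horizon if $p<M$. When the $d+1$ slowest modes are separated from the others, the gain is at least an explicit number $G_*$ (Theorem 1).
- For relaxation systems, $p=M$ suffices. For diffusive systems, the best gain equals $G_*$ for every $p\ge M$. This covers the unmeasured internal states of a ladder (Theorem 2).
- For the measured output of a relaxation system, there is a sharp bound that is independent of the order (Theorem 3). Three weakenings of the relaxation assumption each make such a bound impossible (Theorem 4).
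- For a diffusive IREM, a linear program gives the exact limit on the sector width. This limit is positive exactly when $p\ge M+1$ (Theorem 5).

When the state is unrestricted, exact recovery or prediction requires a record as long as the order or lag of the system [2], [3]. Sparsity of the state can shorten the record [4], but the states considered here are not sparse. The closest work concerns relaxation systems [5] and the variation diminishing properties of their operators [6], [7]. That theory counts sign changes and zeros, and it explains why $M$ zero samples force a zero error. The contribution here is a gain that is uniform over histories of any length, together with its exact value.

Total positivity has long been used to solve extremal problems, for example in [8]. Our proof combines two classical ideas: Rockafellar's decomposition into elementary vectors [9], and the column exchange behind Smith's improvement theorem [10] and the comparison theorems for Müntz polynomials [11].

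## II. Notation

The Euclidean norm is $\|\cdot\|$, the largest singular value is $\sigma_{\max}$, and $X^+$ is the pseudo-inverse of a matrix $X$. Absolute values, positive parts $(\cdot)_+$, and inequalities apply to vectors entrywise. The vector of ones is $\mathbf 1$ and the unit vectors are $e_i$. The number of sign changes of a sequence $w$, after its zeros are deleted, is $S(w)$.

The submatrix of $X$ with rows $Z$ and columns $J$, both in increasing order, is $X[Z,J]$. An empty determinant equals one. A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use the following standard facts [12], [13].

**Lemma 1.**

(a) A nonzero polynomial $\sum_jw_j\lambda^j$ has at most $S(w)$ positive zeros. If $\lambda_1>\dots>\lambda_n>0$ and $z\ne0$, then $t\mapsto\sum_iz_i\lambda_i^t$ has at most $S(z)$ real zeros.

(b) $\det[\nu_i^{t_j}]>0$ when the $\nu_i$ are positive and increasing and the $t_j$ are increasing.

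(c) Products, submatrices, and limits of TN matrices are TN. Repeating a row next to itself and summing blocks of consecutive columns both preserve the property. A nonnegative tridiagonal matrix with nonnegative principal minors is TN.

(d) Let $Z$ and $K$ be row and column sets of equal size. Take $i<i'$ outside $Z$ and $j<j'$ outside $K$, and write $D_{ij}=\det X[Z\cup\{i\},K\cup\{j\}]$. Then

$$
D_{ij}D_{i'j'}-D_{ij'}D_{i'j}=\det X[Z,K]\,\det X[Z\cup\{i,i'\},K\cup\{j,j'\}].
$$

## III. Linear Case

We first take $\phi=0$. The first output is measured, and a tilde marks the corresponding row of any quantity. Write $g_k=CA^{k-1}B$ for $k\ge1$, where $A$ is $n\times n$, $(A,B)$ is controllable, and $(A,\widetilde C)$ is observable.

Measurements are available at times $-p+1,\dots,0$, and all outputs are to be predicted at times $1,\dots,p_f$, with $p,p_f\ge1$. The inputs after time $-p$ are known, so we subtract their contribution. What remains is the response to the *history* $\xi_j=u_{-p-j}$, $j\ge0$. A history is *admissible* if it has finite support and $S(\xi)\le d$. Its length and amplitude are unrestricted.

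The past and future responses are $P\xi$ and $F\xi$, where

$$
P=[\widetilde g_{i+j}]_{1\le i\le p,\ j\ge0}=\mathcal O_{\rm p}\mathcal C,\qquad
F=[g_{i+j}]_{p<i\le p+p_f,\ j\ge0}=\mathcal O_{\rm f}\mathcal C.
$$

Here $\mathcal C=[B\ \ AB\ \ A^2B\ \cdots]$, while $\mathcal O_{\rm p}$ stacks the rows $\widetilde CA^{i-1}$ and $\mathcal O_{\rm f}$ stacks the blocks $CA^{i-1}$ over the indicated ranges. Let $P_r$ and $F_r$ consist of the first $r\ge0$ columns. Up to the order of their rows, these are the matrices $\widetilde T_1^{p,r}$ and $T_{p+1}^{p_f,r}$ of [1].

**Definition 1.** The *gain* $G(r,d)$ is the least constant $G$ such that

$$
\|F\xi-F_r\widehat U\|\le G\,\|P\xi-P_r\widehat U\|\tag{2}
$$

for all admissible $\xi$ and all estimated equivalent inputs $\widehat U\in\mathbb R^r$. It is infinite if no such constant exists.

Extend $\widehat U$ by zeros. The differences $w=\xi-\widehat U$ then range over

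$$
\mathcal W_{r,d}=\{w\text{ of finite support}:\ S(w_r,w_{r+1},\dots)\le d\},
$$

and (2) says that $\|Fw\|\le G\|Pw\|$ on this set. Every such $w$ has $S(w)\le M-1$, where $M=r+d+1$. If $M\ge n$, every error state $\mathcal Cw$ can occur and we are back in the full-order setting of [1]. We therefore concentrate on $M\le n$.

A predictor need not use an equivalent input at all. We say that an arbitrary map $\Pi$ from measurements to predictions *has gain* $G$ if

$$
\|\Pi(P\xi+E)-F\xi\|\le G\big(\|E\|+\operatorname{dist}(P\xi+E,\operatorname{Range}P_r)\big)\tag{3}
$$

for all admissible $\xi$ and all measurement errors $E$.

Suppose that $d+1$ eigenvalues of $A$ are nonzero and strictly larger in modulus than the remaining ones. We then say that the *slow modes are separated*. Let the columns of $Q$ be a real basis of their invariant subspace, and put

$$
V=[B\ \cdots\ A^{r-1}B\ \ Q],\qquad
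P_*=\mathcal O_{\rm p}V,\qquad F_*=\mathcal O_{\rm f}V,\qquad
G_*=\sigma_{\max}(F_*P_*^+).\tag{4}
$$

Thus $P_*$ and $F_*$ are $P_r$ and $F_r$ with the free responses of the $d+1$ slowest modes appended.

**Theorem 1.** Let $M\le n$.

(a) No predictor has gain less than $G(r,d)$. If $G(r,d)$ is finite, the least-squares predictor $F_rP_r^+$ has this gain.

(b) If $p<M$ and $p+p_f\ge n$, then $G(r,d)=\infty$.

(c) If the slow modes are separated, then $G(r,d)\ge G_*$.

All proofs are given in Section V. We next describe systems for which these lower bounds are attained.

**Definition 2.** The system is a *relaxation system* if

$$
\widetilde g_k=\sum_{i=1}^nc_i\lambda_i^{k-1}\quad(k\ge1),\qquad c_i>0,\quad \lambda_1>\dots>\lambda_n>0.
$$

A row $\ell\in\mathbb R^{1\times n}$ is *downstream* if placing $\ell\mathcal C$ below $P$ gives a TN matrix. A relaxation system is *diffusive* if all rows of $\mathcal O_{\rm f}$ are downstream.

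**Lemma 2.** The following hold for all $p$ and $p_f$.

(a) In a relaxation system, $\widetilde CA^k$ is downstream for every $k\ge p$. In particular, the system is diffusive when $q=1$.

(b) Consider the ladder $\dot z=Lz+e_1u$, $y=Cz$, where $L$ is tridiagonal with positive entries next to the diagonal, $C$ is nonnegative, and $\widetilde C=e_1^T$. Its zero-order-hold discretization is diffusive for every sample time.

Part (b) includes finite-volume models of diffusion in a slab or sphere, with the flux applied and the concentration measured in the surface cell. Interior concentrations and their averages may be predicted.

The main result follows.

**Theorem 2.** Consider a relaxation system with $M\le n$.

(a) $G(r,d)$ is finite if and only if $p\ge M$.

(b) If the system is diffusive and $p\ge M$, then $P_*$ has full column rank and

$$
G(r,d)=\sigma_{\max}(F_*P_*^+).
$$

Although an admissible history can excite all $n$ modes, the worst case is determined by one subspace of dimension $M$. No realization is needed to evaluate the gain. By Lemma 3 below, it is the limit as $N\to\infty$ of the same formula applied to columns $0,\dots,r-1,N,\dots,N+d$ of $P$ and $F$.

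Part (b) needs some restriction on the unmeasured outputs. For $r=d=0$, an output equal to a large multiple of a fast modal coordinate makes $G(0,0)$ large and leaves $G_*$ unchanged.

*Example.* Let $q=1$ and $g_k=(3/4)^{k-1}+(1/2)^{k-1}+(1/4)^{k-1}$, so that $(g_1,\dots,g_4)=(3,\frac32,\frac78,\frac9{16})$. Take $r=1$, $p=2$, and $p_f=1$. The formula of [1], applied to the truncated matrices, gives $\sigma_{\max}(F_1P_1^+)\approx0.26$. But a unit pulse at lag one, with $\widehat U=1/2$, has past error $(0,1/8)$ and future error $1/8$. The correct gain for $d=0$ comes from

$$
P_*=\begin{bmatrix}3&1\\3/2&3/4\end{bmatrix},\qquad F_*=\begin{bmatrix}7/8&9/16\end{bmatrix},
$$

and equals $\sqrt{178}/12\approx1.11$. For $d=1$ the gain is infinite.

For the measured output, the poles enter the worst case only through an upper bound. The next result allows infinite order, since $P$, $F$, and $G(r,d)$ depend only on the impulse response.

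**Theorem 3.** Let $q=1$, $p\ge M$, and $\beta>0$. Let $g_k=\int\lambda^{k-1}d\mu(\lambda)$, where $\mu$ is a finite positive measure on $[0,\beta]$. The supremum of $G(r,d)$ over all such $\mu$ is

$$
\overline G_\beta=\max_{\pi\ne0,\ \deg\pi<M}
\left(\frac{\sum_{i=p+1}^{p+p_f}\beta^{2i}\pi(i)^2}{\sum_{i=1}^{p}\beta^{2i}\pi(i)^2}\right)^{1/2},
$$

where $\pi$ ranges over real polynomials. For $\beta=1$ and $p_f=1$,

$$
e^{M^2/(p+1/2)}\ \le\ 1+\overline G_1^{\,2}=\binom{p+M}{M}\Big/\binom pM\ \le\ e^{M^2/(p-M+1)}.\tag{5}
$$

The constant $\overline G_1$ is the familiar noise gain of polynomial extrapolation. Over this class, $M$ samples give a finite gain, while a one-step gain of at most one requires on the order of $M^2$ samples. With $d=0$, $r=3$, and $p=30$, the one-step gain is below $0.84$ at every order.

The next result limits extensions to other classes of systems.

**Theorem 4.** For every $p$, each of the following classes contains a stable system and a nonnegative history whose measured response is zero on the window and nonzero at time $1$:

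- scalar systems with positive poles and residues of mixed sign;
- scalar systems with negative poles and positive residues;
- systems with two inputs and two measured outputs, of the form $g_k=\sum_iv_iv_i^T\lambda_i^{k-1}$ with $v_i\in\mathbb R^2$ and $0<\lambda_i<1$.

In each case the zero estimate fits exactly, so (2) fails for every $r$, $d$, and $G$.

## IV. Nonlinear Case

We now restore $\phi$. As in [1], the equilibrium state $x_0$ is an additional unknown. Assume that for some $b\in\mathbb R^q$ with $\widetilde b>0$, and all $x,x'$,

$$
\begin{aligned}
|\widetilde\phi(x)-\widetilde\phi(x')-\widetilde b(x-x')|&\le\gamma|x-x'|,\\
\|\phi(x)-\phi(x')-b(x-x')\|&\le\gamma_f|x-x'|.
\end{aligned}\tag{6}
$$

**Definition 3.** The IREM is *diffusive* if $g_k$ defines a relaxation system with $\lambda_1<1$, and the linear system with impulse response $g_k+\Gamma b$ is diffusive.

The sequence $g_k+\Gamma b$ is the pulse response of (1) when $\phi(x)=bx$. By Lemma 2, the second requirement follows from the first when $q=1$. Both hold for a ladder whose largest continuous-time eigenvalue is zero, with $\Gamma b$ the limit of its pulse response. This is the case when the ladder conserves charge.

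Let $b_{\rm f}$ stack $p_f$ copies of $b$, and define

$$
\begin{aligned}
\gamma_*&=\min_\theta\|\widetilde b\mathbf 1+P_*\theta\|_\infty,\\
\alpha_*&=\min_\theta\big\|\big(|\widetilde b\mathbf 1+P_*\theta|-\gamma\mathbf 1\big)_+\big\|,\\
G_*'&=\sigma_{\max}\big([F_*\ \ b_{\rm f}]\,[P_*\ \ \widetilde b\mathbf 1]^+\big).
\end{aligned}
$$

The first is the value of a linear program. The second is the distance from $\operatorname{Range}P_*$ to the box $[\widetilde b-\gamma,\widetilde b+\gamma]^p$, so it is positive exactly when $\gamma<\gamma_*$.

For an estimate $(\widehat U,\widehat x_0)$, let $\Delta_{\rm p}$ be the true minus the estimated measured output on the window. Let $\Delta_{\rm f}$ be the corresponding error in all future outputs.

**Theorem 5.** Consider a diffusive IREM with $M\le n$. Then $\gamma_*>0$ if and only if $p\ge M+1$.

(a) Suppose $\gamma<\gamma_*$. For every $\phi$ satisfying (6), every admissible history, every $x_0$, all known inputs, and every estimate,

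$$
|x_0-\widehat x_0|\le\frac{\|\Delta_{\rm p}\|}{\alpha_*},\qquad
\|\Delta_{\rm f}\|\le\left(G_*'+\frac{\gamma\sqrt p\,G_*'+\gamma_f\sqrt{p_f}}{\alpha_*}\right)\|\Delta_{\rm p}\|.\tag{7}
$$

When $\gamma_f\ge\gamma$, the first constant is the best possible over this class. The second is the best possible when $\gamma=\gamma_f=0$.

(b) Suppose $\gamma>\gamma_*$. There is a $\phi$ satisfying (6) with $\gamma_f=\gamma$ for which two trajectories with admissible histories have identical measurements and different values of $\widetilde y_1$. The known input is $u_k=1$ for both.

The sector theorem of [1] requires $p>n$ and a sufficiently small sector. Under the present assumptions, $r+d+2$ samples suffice, and no predictor can tolerate all sectors of a width above $\gamma_*$. For example, when $r=d=0$,

$$
\gamma_*=\widetilde b\,\frac{1-\lambda_1^{p-1}}{1+\lambda_1^{p-1}}.
$$

## V. Proofs of Theorems 1–5

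The lower bounds rest on the fact that $d+1$ pulses in the distant past can place the slow modes arbitrarily. This is the usual convergence of subspace iteration.

**Lemma 3.** Suppose the slow modes are separated. There are matrices $V_N\to V$, $N\ge r$, such that $\operatorname{Range}V_N$ consists of the states $\mathcal Cw$ with $w$ supported in $\{0,\dots,r-1\}\cup\{N,\dots,N+d\}$. In particular, $\operatorname{Range}V$ lies in the closure of $\mathcal C\mathcal W_{r,d}$.

*Proof.* Choose coordinates in which $A=\operatorname{diag}(A_1,A_2)$ and $Q=[I\ \ 0]^T$. Split $K=[B\ \cdots\ A^dB]$ into corresponding row blocks $K_1$ and $K_2$. Controllability makes $K_1$ invertible. By the separation of the eigenvalues,

$$
Q_N=A^NKK_1^{-1}A_1^{-N}=\begin{bmatrix}I\\A_2^NK_2K_1^{-1}A_1^{-N}\end{bmatrix}\longrightarrow Q.
$$

Take $V_N=[B\ \cdots\ A^{r-1}B\ \ Q_N]$. A sequence with the stated support has at most $d+1$ nonzero entries at indices $j\ge r$, so it belongs to $\mathcal W_{r,d}$. ∎

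*Proof of Theorem 1.* (a) Given $w\in\mathcal W_{r,d}$, let $\xi'$ equal a constant $\kappa$ at indices $0,\dots,r-1$ and zero elsewhere. Give $\kappa$ the sign of the first nonzero $w_j$ with $j\ge r$, if there is one. For large $|\kappa|$, both $\xi'$ and $\xi=\xi'+w$ are admissible.

Applying (3) to $\xi'$ with $E=0$ gives $\Pi(P\xi')=F\xi'$. Applying it to $\xi$ with $E=-Pw$ then gives $\|Fw\|\le G\|Pw\|$. Hence $G\ge G(r,d)$. For the least-squares predictor, (3) follows from (2) and the triangle inequality.

(b) Choose $w\ne0$ supported in $\{0,\dots,p\}$ with $Pw=0$. Since $p\le r+d$, we have $w\in\mathcal W_{r,d}$. Since $p+1\le n$, controllability gives $\mathcal Cw\ne0$. By observability, one of the first $n$ measured outputs of this state is nonzero. It is not among the first $p$, so $Fw\ne0$.

(c) Suppose $G=G(r,d)$ is finite. Lemma 3 gives $\|F_*\theta\|\le G\|P_*\theta\|$ for all $\theta$. Taking $\theta=P_*^+y$ gives $\|F_*P_*^+y\|\le G\|y\|$ for all $y$. ∎

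We next establish the positivity properties needed for the upper bounds.

**Lemma 4.** The following hold for a relaxation system.

(a) The Hankel matrix $[\widetilde g_{i+j}]_{i\ge1,j\ge0}$ is TN, and its minors of order at most $n$ are positive.

(b) If $w\ne0$ has finite support and $S(w)<n$, then $Pw$ has at most $S(w)$ zero entries.

(c) If $M\le\min(n,p)$, then $P_*$ has full column rank.

*Proof.* Use modal coordinates, in which $A=\operatorname{diag}(\lambda_i)$, $B=\mathbf 1$, and $\widetilde C=[c_1\ \cdots\ c_n]$. By the Cauchy–Binet formula and Lemma 1(b), a minor of order at most $n$ is a nonempty sum of positive terms. Larger minors vanish. This proves (a).

By Lemma 1(a), $\mathcal O_{\rm p}z$ has at most $S(z)$ zero entries whenever $z\ne0$. The entries of $\mathcal Cw$ are the values of $\sum_jw_j\lambda^j$ at the $n$ poles. This polynomial has at most $S(w)<n$ positive zeros, so $\mathcal Cw\ne0$ and $S(\mathcal Cw)\le S(w)$. This proves (b).

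For (c), let $z=V\theta$ with $\theta\ne0$. The first $r$ entries of $\theta$ are the coefficients of a polynomial $\pi$ of degree less than $r$, and $z_i=\pi(\lambda_i)$ for $i>d+1$. If $\pi=0$, then $z\ne0$ and $S(z)\le d$. Otherwise $z\ne0$ because $n-d-1\ge r$, and $S(z)\le(d+1)+(r-1)$. In both cases $S(z)\le M-1<p$, so $\mathcal O_{\rm p}z\ne0$. ∎

*Proof of Lemma 2.* Part (a) follows from Lemma 4(a). Part (b) is a form of the classical total positivity of birth and death processes [12], and we give a direct argument.

The matrix $L$ is diagonally similar to an irreducible symmetric tridiagonal matrix. Such a matrix has distinct real eigenvalues $s_i$, and its eigenvectors have nonzero first entries. Hence $e_1^Te^{tL}e_1=\sum_i\omega_ie^{s_it}$ with all $\omega_i>0$. Integrating over a sampling interval of length $T_s$ shows that the sampled system is a relaxation system with $\lambda_i=e^{s_iT_s}$.

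Let $\tau=T_s/N$ and $H=I+\tau L$. For large $N$, $H$ is TN by Lemma 1(c). Let $\Omega_k$ stack $e_1^T,e_1^TH,\dots,e_1^TH^{k-1}$ above $H^k$, with $\Omega_0=I$. We obtain $\Omega_{k+1}$ from $\Omega_k$ by repeating row $k+1$ and multiplying on the left by $\operatorname{diag}(I_{k+1},H)$. Thus every $\Omega_k$ is TN. The same argument for $H^T$ shows that $[e_1\ \ He_1\ \ H^2e_1\ \cdots]$ is TN.

Fix $k\ge p$ and a node $m$. In $\Omega_{kN}$, keep the rows $e_1^TH^{(i-1)N}$ for $1\le i\le p$, followed by $e_m^TH^{kN}$. Multiply on the right by $\tau[e_1\ \ He_1\ \cdots]$ and sum the columns in consecutive blocks of $N$. The result is TN. As $N\to\infty$, we have $H^N\to A$ and $\tau\sum_{j<N}H^je_1\to B$, so the result converges entrywise to $P$ with $e_m^TA^k\mathcal C$ placed below it.

Hence $e_m^TA^k$ is downstream. Nonnegative combinations of downstream rows are downstream, because a minor that contains the last row is linear in that row. ∎

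The central step encloses every admissible error between two errors from $\operatorname{Range}V$. Together, the two are no larger than the original at any measured time.

**Lemma 5.** Consider a relaxation system with $M\le\min(n,p)$. For each $z$ in the closure of $\mathcal C\mathcal W_{r,d}$, there are $z^+,z^-\in\operatorname{Range}V$ such that

$$
|\mathcal O_{\rm p}z^+|+|\mathcal O_{\rm p}z^-|\le|\mathcal O_{\rm p}z|\tag{8}
$$

and, for every downstream row $\ell$,

$$
-\ell z^-\le\ell z\le\ell z^+.\tag{9}
$$

*Proof.* By Lemma 4(c), inequality (8) bounds $z^\pm$ in terms of $z$. The conclusion therefore passes to limits along subsequences, and we may assume $z=\mathcal Cw$ with $0\ne w\in\mathcal W_{r,d}$.

**Step 1: Decomposition without cancellation.** Let $\mathcal K$ be the set of sequences $v$ such that every entry of $(v,Pv)$ is either zero or has the same strict sign as the corresponding entry of $(w,Pw)$. This is a finite-dimensional pointed polyhedral cone containing $w$. Thus $w$ is a finite sum of nonzero vectors $v$ on extreme rays of $\mathcal K$, and

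$$
w=\sum_vv,\qquad |Pw|=\sum_v|Pv|.\tag{10}
$$

Fix one such $v$. Let $J$ be its support and $Z$ the set of indices at which $Pv$ vanishes. If $v'$ is supported in $J$ and $Pv'$ vanishes on $Z$, then $v\pm\epsilon v'\in\mathcal K$ for small $\epsilon$. Extremality forces $v'$ to be a multiple of $v$. Hence $P[Z,J]$ has a one-dimensional null space, and $|Z|\ge|J|-1$.

Since $S(v)\le S(w)\le M-1<n$, Lemma 4(b) gives

$$
|J|-1\le|Z|\le S(v)\le|J|-1.
$$

Equality holds throughout. In particular $|Z|\le M-1<p$, and $v$ alternates in sign on $J$. Then $w$ also alternates on $J$, so $J$ contains at most $d+1$ indices $j\ge r$.

**Step 2: Moving one pulse into the past.** Let $i_0$ be the largest index in $\{1,\dots,p\}\setminus Z$. For $i\notin Z$, put $\epsilon_i=(-1)^{|\{m\in Z:\,m>i\}|}$. For every column set $J'$ of size $|J|$, Lemma 4(a) gives a unique vector $v^{J'}$, supported in $J'$, such that $Pv^{J'}$ is zero on $Z$ and equals $\epsilon_{i_0}$ at $i_0$. In particular, $v=\kappa_vv^J$ for some $\kappa_v\ne0$.

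Let $\ell$ be downstream, and let $\overline P$ be $P$ with $\ell\mathcal C$ appended as row $p+1$. Write $D(i,J')=\det\overline P[Z\cup\{i\},J']$. Cramer's rule gives

$$
(\overline Pv^{J'})_i=\epsilon_i\frac{D(i,J')}{D(i_0,J')},\qquad i\notin Z.\tag{11}
$$

The denominator is positive, the numerator is nonnegative, and $\epsilon_{p+1}=1$.

Form $J''$ by replacing one index of $J'$ with a larger index outside $J'$. Since $\overline P$ is TN, Lemma 1(d) gives

$$
D(i,J')D(i',J'')\ge D(i,J'')D(i',J')
$$

for $i<i'$ outside $Z$. Use this first with $i'=i_0$, and then with $(i,i')=(i_0,p+1)$. By (11),

$$
|Pv^{J''}|\le|Pv^{J'}|,\qquad \ell\mathcal Cv^{J''}\ge\ell\mathcal Cv^{J'}\ge0.\tag{12}
$$

So the exchange can only decrease the measured errors in magnitude, and can only increase the downstream errors.

**Step 3: Passing to the slow modes.** Let $J$ have $t\le d+1$ indices that are at least $r$. For large $N$, replace them one at a time by $N,\dots,N+t-1$, and call the resulting set $J_N$. By Lemma 3, $\mathcal Cv^{J_N}=V_N\theta_N$ for some $\theta_N$.

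By (12), the vectors $\mathcal O_{\rm p}V_N\theta_N$ are bounded. Since $\mathcal O_{\rm p}V_N$ converges to the full column rank matrix $P_*$, the $\theta_N$ are bounded. Along a subsequence, $\mathcal Cv^{J_N}$ therefore converges to some $z_v\in\operatorname{Range}V$. The construction of $z_v$ does not involve $\ell$, and (12) gives

$$
|\mathcal O_{\rm p}z_v|\le|Pv^J|,\qquad \ell z_v\ge\ell\mathcal Cv^J\ge0
$$

for every downstream $\ell$. Set

$$
z^+=\sum_{\kappa_v>0}\kappa_vz_v,\qquad z^-=\sum_{\kappa_v<0}|\kappa_v|z_v.
$$

The second identity in (10) now gives (8), and the first gives (9). ∎

*Proof of Theorem 2.* We begin with (b). The rank statement is Lemma 4(c). It implies that $\|\mathcal O_{\rm f}z'\|\le G_*\|\mathcal O_{\rm p}z'\|$ for $z'\in\operatorname{Range}V$.

Let $z=\mathcal Cw$ with $w\in\mathcal W_{r,d}$. By (9), $(\ell z)^2\le(\ell z^+)^2+(\ell z^-)^2$ for every row $\ell$ of $\mathcal O_{\rm f}$. Summing over the rows and using (8),

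$$
\|Fw\|^2\le G_*^2\big(\|\mathcal O_{\rm p}z^+\|^2+\|\mathcal O_{\rm p}z^-\|^2\big)\le G_*^2\|Pw\|^2.
$$

Thus $G(r,d)\le G_*$, and Theorem 1(c) gives equality.

For (a), suppose first that $p\ge M$. The rows $\widetilde CA^p,\dots,\widetilde CA^{p+n-1}$ are downstream, so the preceding argument bounds their values at $\mathcal Cw$ by a constant times $\|Pw\|$. They form a basis, because $A$ is invertible and $(A,\widetilde C)$ is observable. Hence $\|\mathcal Cw\|$ and $\|Fw\|$ are also bounded by a constant times $\|Pw\|$.

If $p<M$, take $w$ from the proof of Theorem 1(b). The leading Hankel minor of order $p+1$ is positive, so $\widetilde CA^p\mathcal Cw\ne0$ while $Pw=0$. ∎

The order-independent bound follows by adding slow modes with vanishing residues.

*Proof of Theorem 3.* For distinct positive $\nu_1,\dots,\nu_M$, let $G_\nu$ be the largest ratio of future norm to past norm on the span of the sequences $i\mapsto\nu_j^i$. As all $\nu_j\to\beta$, divided differences in $\nu$ give a basis converging to the sequences $\binom ij\beta^{i-j}$, $0\le j<M$. These span the sequences $\beta^i\pi(i)$ with $\deg\pi<M$, and they are independent on $1\le i\le p$. Hence $G_\nu\to\overline G_\beta$.

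Fix $w\in\mathcal W_{r,d}\subseteq\mathcal W_{0,M-1}$ and choose all $\nu_j>\beta$. Approximate $\mu$ weakly by finitely supported positive measures on $(0,\beta]$, and add a mass $\epsilon>0$ at each $\nu_j$. The resulting systems are diffusive, and their $M$ slowest poles are the $\nu_j$. Theorem 2, with $(0,M-1)$ in place of $(r,d)$, gives $\|Fw\|\le G_\nu\|Pw\|$ for each of them.

This inequality involves only finitely many moments, so it passes to $\mu$ as the approximation is refined and $\epsilon\to0$. Letting $\nu_j\to\beta$ proves the upper bound.

Conversely, let $\mu$ have exactly $M$ atoms $\nu_j\in(0,\beta)$. Then $n=M$ and $V$ is invertible, so $G(r,d)=G_\nu$. This tends to $\overline G_\beta$ as the atoms approach $\beta$.

For (5), let $m_i=[1\ \ i\ \cdots\ i^{M-1}]^T$ and $R_p=\sum_{i=1}^pm_im_i^T$. Then

$$
1+\overline G_1^{\,2}=1+m_{p+1}^TR_p^{-1}m_{p+1}=\frac{\det R_{p+1}}{\det R_p}.
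$$

The determinant of $R_p$ is the product of the squared norms of the monic discrete Chebyshev polynomials of degrees $j<M$. By [14, §2.8], the $j$th factor is $\prod_{i=-j}^{j}(p+i)$ times a constant depending only on $j$. The ratio is therefore

$$
\prod_{j=0}^{M-1}\frac{p+1+j}{p-j}=\binom{p+M}{M}\Big/\binom pM.
$$

The logarithm of the $j$th factor lies between $(2j+1)/(p+\frac12)$ and $(2j+1)/(p-M+1)$. Summing over $j$ gives (5). ∎

*Proof of Theorem 4.* For distinct $\lambda_1,\dots,\lambda_n$, put $a(\lambda)=\prod_i(\lambda-\lambda_i)$. By Lagrange interpolation, if $\deg\pi<n$, then

$$
\sum_i\frac{\pi(\lambda_i)}{a'(\lambda_i)}=\text{the coefficient of }\lambda^{n-1}\text{ in }\pi.\tag{13}
$$

For the first class, take $n=p+1$, poles in $(0,1)$, residues $1/a'(\lambda_i)$, and a unit pulse at lag zero. For the second, take $n=p+1$, poles in $(-1,0)$, and residues $1/a'(\lambda_i)^2$. Let the history be the coefficient sequence of $a'$, which is nonnegative. In both cases the output at time $k-p$ is $\sum_i\lambda_i^{k-1}/a'(\lambda_i)$. By (13), it is zero for $1\le k\le p$ and one for $k=p+1$.

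For the third class, take $n=2p+1$ and poles in $(0,1)$. Write $a'=\pi_1+\lambda^p\pi_2$ with $\deg\pi_1<p$ and $\deg\pi_2=p$, and set

$$
v_i=\frac1{a'(\lambda_i)}\begin{bmatrix}\pi_1(\lambda_i)\\\pi_2(\lambda_i)\end{bmatrix}.
$$

Apply a unit pulse to the first input at lag zero and to the second input at lag $p$. Since $[1\ \ \lambda_i^p]\,v_i=1$, the output at time $k-p$ is $\sum_iv_i\lambda_i^{k-1}$. By (13), it is zero for $1\le k\le p$ and equals $[0\ \ n]^T$ for $k=p+1$. ∎

It remains to include the integrator, which acts as one additional reversal.

*Proof of Theorem 5.* Put $w=\xi-\widehat U$ and $\delta=x_0-\widehat x_0$. The error in the equilibrium state is $\delta$ throughout both windows. By (6),

$$
\Delta_{\rm p}=Pw+\delta\widetilde b\mathbf 1+\rho_{\rm p},\qquad
\Delta_{\rm f}=Fw+\delta b_{\rm f}+\rho_{\rm f},\tag{14}
$$

where $|\rho_{\rm p}|\le\gamma|\delta|\mathbf 1$ and $\|\rho_{\rm f}\|\le\gamma_f\sqrt{p_f}\,|\delta|$.

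Realize $g_k+\Gamma b$ by $A'=\operatorname{diag}(A,1)$, $B'=[B^T\ \ \Gamma]^T$, and $C'=[C\ \ b]$, and let primes denote quantities for this system. With parameters $(r,d+1)$, its subspace in (4) is $\operatorname{Range}V'=\operatorname{Range}V\times\mathbb R$.

If $p\ge M+1$, Lemma 4(c) for this system shows that $[P_*\ \ \widetilde b\mathbf 1]$ has full column rank, so $\gamma_*>0$. If $p\le M$, the same lemma shows that $P_*$ consists of the first $p$ rows of an invertible $M\times M$ matrix. It is then onto, and $\gamma_*=0$.

**Upper bounds.** Assume $\gamma<\gamma_*$, so that $p\ge M+1$. Add to $w$ a pulse of size $\delta/\Gamma-\sum_jw_j$ at a large lag $N$. The result lies in $\mathcal W_{r,d+1}$. Since $A^N\to0$, its augmented state converges to $(\mathcal Cw,\delta)$. Theorem 2 therefore gives

$$
\|Fw+\delta b_{\rm f}\|\le G_*'\,\|Pw+\delta\widetilde b\mathbf 1\|,\tag{15}
$$

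and Lemma 5 applies to $(\mathcal Cw,\delta)$.

The row $[0\ \cdots\ 0\ \ 1]$ is downstream, since it is the limit of $\widetilde C'A'^k/\widetilde b$. Suppose $\delta>0$. By (9), the last coordinate $\delta^+$ of $z^+$ is at least $\delta$. Write $z^+=\delta^+(V\theta,1)$. Then (8) and (14) give

$$
\delta\,|\widetilde b\mathbf 1+P_*\theta|\le|\mathcal O'_{\rm p}z^+|\le|Pw+\delta\widetilde b\mathbf 1|\le|\Delta_{\rm p}|+\gamma\delta\mathbf 1.
$$

Subtracting $\gamma\delta\mathbf 1$ and taking positive parts and norms gives $\alpha_*\delta\le\|\Delta_{\rm p}\|$. For $\delta<0$, change all signs in (14). This proves the first bound in (7). The second follows from it, because (14) and (15) give

$$
\|\Delta_{\rm f}\|\le G_*'\big(\|\Delta_{\rm p}\|+\gamma\sqrt p\,|\delta|\big)+\gamma_f\sqrt{p_f}\,|\delta|.
$$

**Lower bounds.** When $\gamma=\gamma_f=0$, Lemma 3 shows that the error states $(\mathcal Cw,\delta)$ approach every point of $\operatorname{Range}V\times\mathbb R$. Thus $G_*'$ cannot be reduced.

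For the remaining claims, set $u_k=1$ for $k>-p$, $x_0=0$, and $\widehat x_0=-\Gamma$. Then $x_k=k\Gamma$ and $\widehat x_k=(k-1)\Gamma$. Let $\widetilde\phi$ be continuous and piecewise linear, with slope $s_k\in[\widetilde b-\gamma,\widetilde b+\gamma]$ on $[(k-1)\Gamma,k\Gamma]$. Let the other components of $\phi$ equal those of $bx$. Then (6) holds with $\gamma_f=\gamma$.

For any $w\in\mathcal W_{r,d}$, the proof of Theorem 1(a) provides two admissible histories that differ by $\Gamma w$. The second is supported on the first $r$ lags, so it also serves as an estimate. With these histories,

$$
(\Delta_{\rm p})_i=\Gamma\big((Pw)_i+s_{i-p}\big),\qquad 1\le i\le p.
$$

Choose $s_{i-p}$ to be the allowed slope nearest to $-(Pw)_i$. Then

$$
\frac{\|\Delta_{\rm p}\|}{|x_0-\widehat x_0|}=\big\|\big(|\widetilde b\mathbf 1+Pw|-\gamma\mathbf 1\big)_+\big\|.
$$

By Lemma 3, $Pw$ can approach any point of $\operatorname{Range}P_*$. The right side therefore comes arbitrarily close to $\alpha_*$, so the first constant in (7) cannot be reduced.

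If $\gamma>\gamma_*$, we can choose $w$ with $\|\widetilde b\mathbf 1+Pw\|_\infty<\gamma$, and then $\Delta_{\rm p}=0$. At time $1$ the measured outputs differ by $\Gamma(\widetilde CA^p\mathcal Cw+s_1)$. The slope $s_1$ is still free in an interval of positive length, so this difference can be made nonzero. ∎

## VI. Conclusion

For single-input, single-sensor relaxation systems, the linear bound of [1] extends to a truncated equivalent input exactly when the window has at least $\min(n,r+d+1)$ samples. For diffusive systems with $r+d+1\le n$, appending the $d+1$ slowest modes gives the best gain available to any predictor. The same columns give the exact sector limit for a diffusive IREM with a scalar equilibrium state.

These results bound the future error in terms of the past misfit, and do not assert that a short equivalent input fits well. The exact prediction gain for a nonzero sector width is not determined here, and gain-scheduled models are not covered.

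## References

[1] T. L. Vincent and M. B. Wakin, "Bounds on prediction error when using an impulse response/equilibrium model structure," arXiv:2605.30691, 2026.

[2] J. Baranowski, "Beyond observability: Sharp sample bounds for minimax state reconstruction," arXiv:2610.26326, 2026.

[3] J. Stevens and J. Coulson, "Informativity for data-driven prediction," arXiv:2604.11726, 2026.

[4] W. Dai and S. Yüksel, "Technical report: Observability of a linear system under sparsity constraints," arXiv:1204.3097, 2012.

[5] J. C. Willems, "Realization of systems with internal passivity and symmetry constraints," *J. Franklin Inst.*, vol. 301, 1976.

[6] C. Grussler and R. Sepulchre, "Variation diminishing linear time-invariant systems," *Automatica*, vol. 136, 2022; arXiv:2006.10030.

[7] C. Grussler, C. Roth, and K. Tong, "On system operators with variation bounding properties," arXiv:2409.20275.

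[8] C. A. Micchelli and A. Pinkus, "On $n$-widths in $L^\infty$," *Trans. Amer. Math. Soc.*, vol. 234, 1977.

[9] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Univ. of North Carolina Press, 1969.

[10] P. W. Smith, "An improvement theorem for Descartes systems," *Proc. Amer. Math. Soc.*, vol. 70, 1978.

[11] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[12] S. Karlin, *Total Positivity*, vol. I. Stanford Univ. Press, 1968.

[13] A. Pinkus, *Totally Positive Matrices*. Cambridge Univ. Press, 2010.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.
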